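# Minimax Ordinal Optimisation Under Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ordinal optimisation when the joint law of the observation errors is unknown. The horse-race rule, which selects the $m$ best observed candidates out of $n$, is then no longer optimal. To reach the best $100\alpha$ percent, we select instead the observed ranks $1,q,\dots,q^{m-1}$, where $q=\lfloor(n\alpha)^{1/m}\rfloor$. We prove a finite-sample guarantee for this rule under arbitrary dependence. For every log-concave signal and log-concave noise tail bound, it is minimax among rank rules, up to constant factors in $n$ and $\alpha$ and a loss in confidence. Under the Gaussian copula model with noise-to-signal ratio $\xi^2$, we find the exact exponent of the required sample size, and show that the rule attains it. Correlated Gaussian noise replaces $\xi^2$ by $2\xi^2+\xi^4/m$, and arbitrary dependence replaces it by $4\xi^2/(1-\xi^2/m)_+^2$. We also find the exact exponents for the horse race and for the best rule that uses the observed values.

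## 1 Introduction

Ordinal optimisation (OO) [1, 2] samples many designs, evaluates each with noise, and keeps a few. It succeeds if at least one of those kept is truly good. The usual choice is the horse-race rule, whose success probabilities are tabulated in [3] and whose optimality is studied in [4]. Chin, Rowe, Shames, Manzie and Nešić [5] formulated OO over uncountable sets, and obtained sample sizes that guarantee success under a Gaussian copula model. Their sequel [6] shows that the horse race is optimal whenever the true value is stochastically increasing in the observation. Both papers assume that different candidates have independent errors.

This assumption fails when designs share random numbers, test scenarios or experimental batches. The question of what dependence does is as old as OO, and the customary answer, going back to Deng, Ho and Hu [7], is that correlation seldom hurts and usually helps. There are supporting results for comparisons of two systems [8], and for allocating simulation effort under correlated sampling [9]. Worst-case analyses have addressed other questions. Viakhirev, Borodin and Mkrtchian [10] give sharp variance-based bounds on the winner's expected bias and regret for several dependence classes, with the selection rule held fixed. Azizzadenesheli et al. [11] show that the best observed candidate can be a poor choice under independent noise with unequal variances, and their remedy uses the ordering of those variances. To our knowledge, neither the optimal rule nor the required sample size has been determined for unknown dependence.

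We address both questions. Section 2 states the problems. Section 3 introduces the geometric rule, bounds its success probability, and proves its near-optimality for general distributions. Section 4 gives the exact sample-size exponents under the Gaussian copula model with correlation $\rho$. In particular, non-negative correlation between errors can raise the sample size needed by the horse race from $\alpha^{-1/\rho^2}$ to $\alpha^{-1/\rho^4}$, for any fixed $m$. Section 5 shows that under sub-Gaussian noise, rank rules can guarantee success exactly when $m>\xi^2$.

Three ideas have antecedents. Lemma 3.1 is a finite-sample relative of Tweedie's formula [12], which reads the posterior mean from the slope of the observed log-density. Lemma 4.1 uses the observation of Lai and Robbins [13] that independence nearly maximises a maximum. The batches in Appendix B have the two-level structure of Derrida's generalised random energy model [14].

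## 2 Preliminaries

### 2.1 Notation

Larger values are better here; changing signs gives the convention of [5]. The true value $X$ has a log-concave density $f$ and survival function $S$, and $x_p$ is defined by $S(x_p)=p$. We write $a_+=\max\{a,0\}$, take $1/0=\infty$, and denote the standard Gaussian survival function by $Q$.

The function $S$ is also log-concave [15]. Hence the hazard rate $f/S$ is non-decreasing where $S>0$, and $\tau\mapsto x_{e^{-\tau}}$ is concave. For both $h=f$ and $h=S$,

$$h(u+d)\,h(v)\le h(u)\,h(v+d)\qquad(v\le u,\ d\ge0).\tag{2.1}$$

The mean waiting time for $l$ successes in Bernoulli trials is $l/p$. This gives the identity below, and the inequality follows because the summands are non-increasing:

$$\sum_{N\ge0}\Pr(\mathrm{Bin}(N,p)<l)=\frac lp,\qquad \Pr(\mathrm{Bin}(N,p)<l)\le\frac l{Np}.\tag{2.2}$$

### 2.2 Formulation of Ordinal Optimisation

**Problem 2.1 (OO with dependent noise).** Let $X_1,\dots,X_n$ be i.i.d. copies of $X$. We observe $Z_i=X_i+Y_i$, where the vector $\mathbf Y$ is independent of $\mathbf X$ and its law is an unknown member of a given class. Candidate $i$ is *acceptable* if $X_i>x_\alpha$. Select $m$ candidates so as to maximise the worst-case probability that at least one is acceptable.

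Write $Z_{(1)}>\dots>Z_{(n)}$ for the ordered observations. Let $X_{\langle k\rangle}$ and $Y_{\langle k\rangle}$ be the true value and the noise of the candidate with rank $k$. We compare three nested families of rules.

- The *horse race* selects ranks $1,\dots,m$.
- A *rank rule* selects any $m$ ranks fixed in advance.
- A *general rule* selects at most $m$ candidates as any function of $\mathbf Z$, possibly randomised.

A rule may depend on $n$, $\alpha$, $f$ and the noise class.

### 2.3 Problem Statement

**Problem 2.2 (Additive noise with a tail bound).** Let $\Psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Psi(0)=0$. Solve Problem 2.1 for the class $\mathcal T_\Psi$ of all noise laws satisfying

$$\Pr(|Y_i|\ge y)\le e^{-\Psi(y)}\qquad\text{for all }i\text{ and }y\ge0.$$

We write $w(p)=\Psi^{-1}(\log(1/p))$.

**Problem 2.3 (Gaussian copula OO with dependent noise).** Let $X\sim\mathcal N(0,1)$, and let every $Y_i\sim\mathcal N(0,\xi^2)$ with $\xi>0$. Solve Problem 2.1 for:

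(a) the class $\mathcal G$, in which $\mathbf Y$ is jointly Gaussian with any correlation matrix;

(b) the class $\mathcal A$, in which the joint law of $\mathbf Y$ is arbitrary.

In Problem 2.3, each pair $(Z_i,X_i)$ has the Gaussian copula of [5], with $\rho^2=1/(1+\xi^2)$. Rank rules are unaffected by increasing transformations of the $Z$-values or of the $X$-values, so our results about them hold for any continuous marginals.

## 3 Ordinal Optimisation Under Dependent Additive Noise

### 3.1 Spacing Inequality

Our starting point is that a candidate is unlikely to be poor if the observations above it are closely spaced. No assumption on the size of the noise is needed.

**Lemma 3.1 (Spacing inequality).** *Let $\mathbf Y$ be any random vector independent of $\mathbf X$. For $1\le l<k\le n$, $d\ge0$ and $S(x+d)>0$,*

$$\Pr\left(X_{\langle k\rangle}\le x,\ Z_{(l)}-Z_{(k)}\le d\right)\le\frac lk\cdot\frac{S(x)}{S(x+d)}.$$

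*Proof.* Condition on $\mathbf Y=\mathbf y$. The density of the event that the top $k$ candidates form the set $A$, that $i\in A$ has rank $k$, and that $Z_{(k)}=z$, is

$$\frac{f(z-y_i)}{S(z-y_i)}\prod_{j\in A}S(z-y_j)\prod_{j\notin A}\bigl(1-S(z-y_j)\bigr).$$

Condition further on $A$ and $z$, and relabel $A$ so that $y_1\ge\dots\ge y_k$. The probability $\pi_i$ that $i$ has rank $k$ is proportional to the hazard rate at $z-y_i$. Hence $\pi_1\le\dots\le\pi_k$.

Given also that $i$ has rank $k$, the other observations in $A$ are independent, each conditioned to exceed $z$. Suppose that $X_{\langle k\rangle}=z-y_i\le x$. Then $z-y_j\le x$ for all $j<i$. By (2.1), each of these $i-1$ observations exceeds $z+d$ with probability at least $p=S(x+d)/S(x)$.

The event $Z_{(l)}\le z+d$ therefore has conditional probability at most $b_i=\Pr(\mathrm{Bin}(i-1,p)<l)$. As $b_i$ is non-increasing, Chebyshev's sum inequality and (2.2) give

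$$\sum_{i=1}^k\pi_ib_i\le\frac1k\sum_{i=1}^kb_i\le\frac l{kp}.\qquad\blacksquare$$

### 3.2 Success Probability Lower Bound

**Definition 3.1 (Geometric and spacing rules).** Suppose that $q=\lfloor(n\alpha)^{1/m}\rfloor\ge2$. The *geometric rule* selects the ranks $k_j=q^{m-j}$ for $j=1,\dots,m$.

Given also $r\ge1$, put $d=x_{\alpha/r}-x_\alpha$. The *spacing rule* selects a single candidate. It takes rank $k_j$ for the first $j<m$ with $Z_{(k_{j+1})}-Z_{(k_j)}\le d$, and takes rank $1$ if there is no such $j$.

The geometric rule uses no knowledge of either distribution. If all its selections are unacceptable, then Lemma 3.1 indicates that all the gaps between them are wide. These gaps add up, so the top candidate must have a very large error.

**Theorem 3.1 (Success probability lower bound).** *For any $\mathbf Y$ independent of $\mathbf X$, any $r\ge1$ and any $t\in\mathbb R$, both rules satisfy*

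$$1-p_{\mathrm{success}}\le\frac{(m+1)r}q+2\max_i\Pr(Y_i<-t)+\Pr\left(X_{\langle1\rangle}\le x_\alpha,\ Z_{(1)}>x_\alpha+md-t\right).\tag{3.1}$$

*Proof.* The spacing rule chooses one of the geometric rule's candidates, so it suffices to treat the spacing rule. By Lemma 3.1, it stops at some $j<m$ with an unacceptable candidate with probability at most $(m-1)r/q$.

By Markov's inequality, at least $n/2$ candidates have $Y_i\ge-t$, except with probability $2\max_i\Pr(Y_i<-t)$. Each of them independently has $X_i>x_\alpha+d$ with probability $\alpha/r$. By (2.2), fewer than $k_1$ do so with probability at most $2k_1r/(n\alpha)\le2r/q$.

Outside these events, $Z_{(k_1)}>x_\alpha+d-t$. The rule can then fail only if all $m-1$ gaps exceed $d$ and rank $1$ is unacceptable. This implies the last event in (3.1). $\blacksquare$

### 3.3 Minimax Optimality

The last term of (3.1) is governed by a comparison between $md$ and a noise quantile. The next result shows that the same comparison limits every rank rule. Put

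$$K=8m,\qquad C=K^{(m+1)(m+3)}.$$

**Proposition 3.1 (Converse for rank rules).** *Consider Problem 2.2 with $\gamma=C\alpha<1$, and let $\varepsilon\in(0,1]$. Suppose that*

$$m\,(x_{\gamma/r}-x_\gamma)\le w(\varepsilon)+w(\varepsilon r^{-m})\qquad\text{whenever }K\le r\le K(n\gamma)^{1/m}.\tag{3.2}$$

*Then every rank rule of size $m$ has worst-case failure probability at least $\varepsilon K^{-m}/4$ at level $\alpha$.*

*Proof.* See Appendix A. $\blacksquare$

**Theorem 3.2 (Near-optimality of the geometric rule).** *Consider Problem 2.2 with $C\alpha<1$, and let $\delta\in(0,1)$. Suppose that some rank rule of size $m$, with $n$ samples, has worst-case failure probability at level $\alpha$ less than*

$$\frac{\delta^{m+1}}{C\log(1/\alpha)}.$$

*Then for some $n'\le C\delta^{-m}n$, the geometric rule of size $m$ with $n'$ samples has worst-case failure probability at most $\delta$ at level $C\alpha$.*

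The constant $C$ depends on neither $f$ nor $\Psi$.

*Proof.* Put $\gamma=C\alpha$ and $\varepsilon=\delta^{m+1}/(8K^m\log(1/\alpha))$. Since $C\ge32K^{2m}$, Proposition 3.1 shows that (3.2) fails for some $r$ in the stated range. Thus $md>t+y$, where

$$d=x_{\gamma/r}-x_\gamma,\qquad t=w(\varepsilon),\qquad y=w(\varepsilon r^{-m}).$$

Take $q=\lceil2(m+1)r/\delta\rceil\le Kr/\delta$ and $n'=\lceil q^m/\gamma\rceil$. Then $q=\lfloor(n'\gamma)^{1/m}\rfloor$ and

$$n'\le2q^m/\gamma\le2K^{2m}\delta^{-m}n.$$

Apply (3.1) at level $\gamma$. Its first two terms are at most $\delta/2$ and $2\varepsilon\le\delta/4$.

For the last term, put $\theta=(\log r)/d$. We have $\Psi(y)\ge m\log r$ and $y\le md$, so $\Psi(y)/y\ge\theta$. Convexity gives $\Psi(y+u)\ge\Psi(y)+\theta u$ for $u\ge0$. Log-concavity gives $S(x)\le\gamma e^{\theta(x_\gamma-x)}$ for $x\le x_\gamma$. By a union bound, the last term is at most

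$$n'\int_{-\infty}^{x_\gamma}f(x)e^{-\Psi(y+x_\gamma-x)}dx\le n'\gamma\,\varepsilon r^{-m}\int_{-\infty}^{x_\gamma}\frac{f(x)}{S(x)}dx\le2\left(\frac K\delta\right)^m\varepsilon\log\frac1\gamma\le\frac\delta4.\qquad\blacksquare$$

## 4 Ordinal Optimisation Under Gaussian Copula Model

We now turn to Problem 2.3, where the upper and lower bounds on the sample size have the same exponent.

### 4.1 Bounds for the Best Observed Candidate

It remains to control the last term of (3.1) in each class.

**Corollary 4.1 (Explicit bound under arbitrary dependence).** *In class $\mathcal A$, suppose that $\alpha\le1/2$ and $y:=md-t\ge\xi^2x_\alpha$. Then both rules of Definition 3.1 satisfy*

$$1-p_{\mathrm{success}}\le\frac{(m+1)r}q+2Q(t/\xi)+n\exp\left(-\frac{x_\alpha^2}2-\frac{y^2}{2\xi^2}\right).\tag{4.1}$$

*Proof.* Put $\theta=y/\xi^2\ge x_\alpha\ge0$. The indicator of $\{X_i\le x_\alpha,\ Z_i>x_\alpha+y\}$ is at most $\exp\bigl(x_\alpha(X_i-x_\alpha)+\theta(Y_i-y)\bigr)$. Take expectations and sum over $i$. $\blacksquare$

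Joint Gaussianity gives more, whatever the signs of the correlations.

**Lemma 4.1 (Noise of the winner).** *For every $c>\xi^2$, uniformly in $n$ and over $\mathcal G$,*

$$\lim_{s\to\infty}\Pr\left(X_{\langle1\rangle}\le s,\ Y_{\langle1\rangle}\ge cs\right)=0.$$

*Proof.* Put $a=\sqrt{1-\xi^2\tau}$ and $b=\sqrt{1+\tau}$. As $\tau\downarrow0$, we have $(1-a)/(b-1)\to\xi^2$. Fix $\tau$ with $(b-1)c>1-a$.

Let $M=\max_iZ_i$ and $M'=\max_i(aX_i+bY_i)$. Take independent copies $\mathbf X',\mathbf Y'$ and set $U_i=aX_i+Y_i$. Then

$$M\underset{\mathrm{st}}=\max_i\left(U_i+\xi\sqrt\tau X_i'\right),\qquad M'\underset{\mathrm{st}}=\max_i\left(U_i+\sqrt\tau Y_i'\right),$$

where $\underset{\mathrm{st}}=$ denotes equality in law. Given $\mathbf U$, let $\Lambda=\sum_iQ\bigl((h-U_i)/(\xi\sqrt\tau)\bigr)$. The second maximum is at least $h$ with probability at most $\min\{1,\Lambda\}$. By independence, the first is at least $h$ with probability at least $1-e^{-\Lambda}\ge\frac12\min\{1,\Lambda\}$. Taking $h$ to be the median of $M'$ gives $\Pr(M\ge h)\ge1/4$.

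Gaussian concentration [16] states that the maximum of a Gaussian vector with variances at most $\sigma^2$ differs from its median by more than $u$ with probability at most $2e^{-u^2/(2\sigma^2)}$. This applies to both $M$ and $M'$ with $\sigma^2=1+\xi^2$. Hence the median of $M$ is at least $h-3\sigma$, and $\Pr(M'-M\ge u)\to0$ uniformly as $u\to\infty$.

On the event in the statement,

$$M'-M\ge(b-1)Y_{\langle1\rangle}-(1-a)X_{\langle1\rangle}\ge\bigl((b-1)c-(1-a)\bigr)s,$$

and the right-hand side tends to infinity. $\blacksquare$

### 4.2 Exact Sample-Size Exponents

**Theorem 4.1 (Effective noise-to-signal ratio).** *Fix $m$ and $\xi$. For each noise class and family of rules, define $\nu$ by Table 1. Let $\alpha\to0$ with $n=\alpha^{-\kappa+o(1)}$, where $0<\kappa<\infty$.*

*(a) If $\kappa>1+\nu$, some rule in the family has worst-case success probability tending to one.*

*(b) If $\kappa<1+\nu$, every rule in the family has worst-case success probability tending to zero.*

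*The geometric rule achieves (a) in all three rows of the rank-rule column. One selected candidate suffices in the last column. For $\mathcal G$, part (b) holds even if every correlation is $0$ or $1$.*

**Table 1.** The effective noise-to-signal ratio $\nu$.

| Noise | Horse race | Rank rules | General rules |
|---|:-:|:-:|:-:|
| Independent | $\xi^2$ | $\xi^2$ | $\xi^2$ |
| Jointly Gaussian, $\mathcal G$ | $2\xi^2+\xi^4$ | $2\xi^2+\dfrac{\xi^4}m$ | $2\xi^2$ |
| Arbitrary, $\mathcal A$ | $\dfrac{4\xi^2}{(1-\xi^2)_+^2}$ | $\dfrac{4\xi^2}{(1-\xi^2/m)_+^2}$ | $4\xi^2$ |

*Proof.* The first row is classical and is included for comparison. Given $\mathbf Z$, each $X_i$ is $\mathcal N(\rho^2Z_i,1-\rho^2)$. Also $\rho^2Z_{(1)}/\sqrt{2\log n}\to\rho$ in probability, and $x_\alpha\sim\sqrt{2\log(1/\alpha)}$. Thus rank $1$ succeeds with probability tending to one when $\kappa\rho^2>1$, and every rule fails when $\kappa\rho^2<1$.

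For the other rows, define

$$\psi_m(T)=m\left(\sqrt{1+T/m}-1\right),\qquad T>0.$$

This is the positive solution of $T=2\psi+\psi^2/m$. Substituting $\xi^2$ and $\xi\sqrt T$ for $\psi$ shows that

$$\begin{aligned}\psi_m(T)-\xi^2&\ \text{ has the sign of }\ T-(2\xi^2+\xi^4/m),\\ \psi_m(T)-\xi\sqrt T&\ \text{ has the sign of }\ T-4\xi^2/(1-\xi^2/m)_+^2.\end{aligned}\tag{4.2}$$

We first prove (a) for rank rules. Put $T=\kappa-1>\nu$, $s=x_\alpha$, $r=q/s$ and $t=\sqrt s$. The first two terms of (3.1) tend to zero. Since $\log r\sim Ts^2/(2m)$,

$$md-t=(\psi_m(T)+o(1))\,s.$$

In class $\mathcal G$, (4.2) gives $\psi_m(T)>\xi^2$, so the last term of (3.1) tends to zero by Lemma 4.1.

In class $\mathcal A$, (4.2) gives $\psi_m(T)^2>\xi^2T\ge2\xi^2\psi_m(T)$. Hence $\psi_m(T)>2\xi^2$, and Corollary 4.1 applies. Its last term is

$$\exp\Bigl(\bigl(T-\psi_m(T)^2/\xi^2+o(1)\bigr)s^2/2\Bigr)\to0.$$

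The case $m=1$ proves (a) for the horse race, which always includes rank $1$.

The same estimates hold for the spacing rule built from any fixed number $m'$ of ranks. That rule selects one candidate however large $m'$ is. The rank-rule entries converge to the general-rule entries as $m'\to\infty$, which proves (a) for the last column.

For (b), see Appendix B. $\blacksquare$

**Remark 4.1.** Using the labels of the candidates, or randomising, does not improve the rank-rule threshold. Below it, any rule that sees only the ordering of the observations has worst-case success probability bounded away from one (Appendix B.3). The difference between the last two columns is therefore the cost of using order in place of value.

## 5 High Probability Guarantees of Success

With independent Gaussian noise, any fixed $m$ reaches any confidence level once $n$ is large enough [5]. If only a sub-Gaussian tail bound is known, a minimum selection size is needed.

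**Corollary 5.1 (Critical selection size).** *Consider Problem 2.2 with $X\sim\mathcal N(0,1)$ and $\Psi(y)=y^2/(2\xi^2)$. Fix $\alpha\in(0,1)$.*

*(a) If $m>\xi^2$, the worst-case success probability of the geometric rule tends to one as $n\to\infty$.*

*(b) If $m\le\xi^2$ and $\alpha\le1/(2C)$, then for every $n$, every rank rule has worst-case failure probability at least $(8m)^{-m}/4$.*

*Proof.* For (a), take $r=q/\log n$ and $t=(\log n)^{1/4}$ in (3.1). Then $md-t\sim\sqrt{2m\log n}$. The first two terms tend to zero, and the last is at most $ne^{-\Psi(md-t)}=n^{1-m/\xi^2+o(1)}$.

For (b), we have $x_\gamma\ge0$, so $Q(x_\gamma+u)\le\gamma e^{-u^2/2}$ for $u\ge0$. Therefore

$$m(x_{\gamma/r}-x_\gamma)\le m\sqrt{2\log r}\le\xi\sqrt{2m\log r}=w(r^{-m}).$$

Proposition 3.1 applies with $\varepsilon=1$. $\blacksquare$

Table 2 evaluates Theorem 4.1 at three of the correlations considered in [5].

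**Table 2.** The critical exponent $1+\nu$ for $m=5$. The spacing rule is taken with $m'\to\infty$.

| Noise | Rule | $\rho=0.3$ | $\rho=0.6$ | $\rho=0.9$ |
|---|---|:-:|:-:|:-:|
| Independent | Horse race or geometric | 11.11 | 2.78 | 1.23 |
| $\mathcal G$ | Horse race | 123.46 | 7.72 | 1.52 |
| $\mathcal G$ | Geometric | 41.67 | 5.19 | 1.48 |
| $\mathcal G$ | Spacing | 21.22 | 4.56 | 1.47 |
| $\mathcal A$ | Horse race | $\infty$ | $\infty$ | 2.60 |
| $\mathcal A$ | Geometric | $\infty$ | 18.12 | 2.03 |
| $\mathcal A$ | Spacing | 41.44 | 8.11 | 1.94 |

## 6 Conclusion

Dependence between errors changes both the sample size that OO requires and the rule that should be used. Under the Gaussian copula model, geometrically spaced ranks attain the optimal ordinal exponent for independent, jointly Gaussian and arbitrarily dependent noise at once, without knowledge of the noise level or the class.

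Several limitations remain. Theorem 4.1 is a worst-case asymptotic statement, and does not say that the horse race is inferior in a typical small problem. Theorem 3.2 has a large constant and loses in confidence. Finally, we have assumed throughout that the noise is independent of the true values. An analogue of Lemma 3.1 allowing limited dependence between the two would extend these results to structured model error.

## References

[1] Y.-C. Ho, R. S. Sreenivas and P. Vakili, "Ordinal optimization of DEDS," *Discrete Event Dynamic Systems*, vol. 2, 1992.

[2] Y.-C. Ho, Q.-C. Zhao and Q.-S. Jia, *Ordinal Optimization: Soft Optimization for Hard Problems*. Springer, 2007.

[3] T. W. E. Lau and Y.-C. Ho, "Universal alignment probabilities and subset selection for ordinal optimization," *J. Optim. Theory Appl.*, vol. 93, 1997.

[4] M. Yang and L. Lee, "Ordinal optimization with subset selection rule," *J. Optim. Theory Appl.*, vol. 113, 2002.

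[5] R. Chin, J. E. Rowe, I. Shames, C. Manzie and D. Nešić, "Ordinal optimisation for the Gaussian copula model," arXiv:1911.01993.

[6] R. Chin, J. E. Rowe, I. Shames, C. Manzie and D. Nešić, "Ordinal optimisation and the offline multiple noisy secretary problem," arXiv:2106.01185.

[7] M. Deng, Y.-C. Ho and J.-Q. Hu, "Effect of correlated estimation errors in ordinal optimization," *Proc. Winter Simulation Conference*, 1992.

[8] P. Glasserman and P. Vakili, "Comparing Markov chains simulated in parallel," *Probab. Engrg. Inform. Sci.*, vol. 8, 1994.

[9] M. C. Fu, J.-Q. Hu, C.-H. Chen and X. Xiong, "Simulation allocation for determining the best design in the presence of correlated sampling," *INFORMS J. Comput.*, vol. 19, 2007.

[10] I. Viakhirev, K. Borodin and G. Mkrtchian, "Sharp bounds on the winner's bias under independent and nonnegatively correlated noise," arXiv:2610.31948.

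[11] K. Azizzadenesheli, T. Dang, A. Mehta, A. Psomas and Q. Zhang, "Reward selection with noisy observations," arXiv:2307.05953.

[12] B. Efron, "Tweedie's formula and selection bias," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

[13] T. L. Lai and H. Robbins, "Maximally dependent random variables," *Proc. Natl. Acad. Sci. USA*, vol. 73, 1976.

[14] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, 1985.

[15] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Economic Theory*, vol. 26, 2005.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

# Appendices

Both converses use noise that is conditionally i.i.d. For i.i.d. pairs $(Z_i,X_i)$, the probability that candidate $i$ is acceptable given all the observations is $\eta(Z_i)$, where

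$$\eta(z)=\Pr(X>x_\alpha\mid Z=z).$$

In each construction, every selected rank falls among candidates that owe their position to noise.

## A Proof of Proposition 3.1

### A.1 Construction

Put $R=K^{m+3}$, so that $C=R^{m+1}$. Put also $\beta=\gamma/2$ and $a_0=n\beta/(2K)$.

List $a_0$, followed by the selected ranks smaller than $a_0$ in decreasing order. Cut the list wherever the ratio of consecutive entries exceeds $R$. This gives blocks $0,\dots,J$ with $J\le m$ and largest entries $a_0>\dots>a_J$. Assign any remaining selected ranks to block $0$, and put $a_{J+1}=0$. A selected rank $k$ in block $j$ satisfies

$$k\ge a_jR^{-m},\qquad k\ge Ra_{j+1},\qquad\text{and }k\le a_j\text{ if }j\ge1.\tag{A.1}$$

Let $v_j=a_j/a_0$ and $\pi_j=v_j/\sum_lv_l$. Since $1\le\sum_lv_l\le2$,

$$Ka_j\le n\beta\pi_j\le2Ka_j.\tag{A.2}$$

Set $y_0=-w(\varepsilon)$ and $y_j=y_{j-1}+d_j$, where $d_j>0$ is defined by

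$$S(x_\gamma+d_j)=\frac{\gamma\,\pi_j}{K\pi_{j-1}}.\tag{A.3}$$

For now, let the $Y_i$ be i.i.d. with $\Pr(Y_i=y_j)=\pi_j$.

### A.2 Failure of the Selected Ranks

Fix a selected rank $k$ in block $j$.

*Upper bound on $Z_{(k)}$.* Put $z=y_j+x_\alpha$ and $c_l=n\pi_lS(z-y_l)$. The expected number of observations above $z$ is $\sum_lc_l$. By (A.2), $c_j\le4Ka_j/C$. For the other terms we use (2.1), (A.2) and (A.3).

- If $1\le l\le j$, then $z-y_l\ge x_\gamma$, so $c_{l-1}\le c_l/K$.
- If $l>j$ and $z-y_l\ge x_\gamma$, then $c_l\le n\pi_l\gamma\le4Ka_{j+1}$.
- If $l>j$ and $z-y_l<x_\gamma$, then $c_l\le Kc_{l-1}$.

Together with (A.1), these give for every $l$

$$c_l\le4K^{m+1}\max\{a_j/C,\ a_{j+1}\}\le4K^{m+1}k/R=4k/K^2.$$

Thus $\sum_lc_l\le k/K$, and Markov's inequality gives $\Pr(Z_{(k)}>y_j+x_\alpha)\le1/K$. If $j=0$, then $\eta=0$ on $(-\infty,y_0+x_\alpha]$, so rank $k$ is acceptable with probability at most $1/K$. Assume from now on that $j\ge1$.

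*Lower bound on $Z_{(k)}$.* Count the candidates with $Y_i=y_j$ and $X_i>x_\beta$. By (2.2), (A.1) and (A.2),

$$\Pr(Z_{(k)}\le y_j+x_\beta)\le k/(n\beta\pi_j)\le1/K.$$

*The posterior between these bounds.* Let $y_j+x_\beta\le z\le y_j+x_\alpha$ and $1\le l\le j$. Integrate (2.1), with $h=f$, $u=z-y_l$ and $d=d_l$, over $v\in[x_\gamma,x_\beta]$. This gives $\beta f(z-y_{l-1})\le S(x_\gamma+d_l)f(z-y_l)$, that is,

$$\pi_{l-1}f(z-y_{l-1})\le\frac2K\,\pi_lf(z-y_l).$$

An acceptable candidate observed at $z$ has noise less than $y_j$. Summing over $l=1,\dots,j$ therefore gives $\eta(z)\le2/K$.

Each selected rank is thus acceptable with probability at most $4/K$. The rule fails with probability at least $1-4m/K=1/2$.

### A.3 The Tail Bound

Use the noise above with probability $p=\varepsilon K^{-m}/2$, and use $\mathbf Y=\mathbf 0$ otherwise. The failure probability is at least $p/2$. It remains to check that this law belongs to $\mathcal T_\Psi$.

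For $0<y\le w(\varepsilon)$, we have $\Pr(|Y_i|\ge y)\le\varepsilon\le e^{-\Psi(y)}$.

For $y>w(\varepsilon)$, let $j\ge1$ be the least index with $y_j\ge y$. If there is none, the probability is zero. Otherwise put $r=Kv_j^{-1/m}$, which lies in $[K,K(n\gamma)^{1/m}]$ because $1\le a_j\le a_0\le n\gamma$. Then

$$\Pr(|Y_i|\ge y)\le2pv_j=\varepsilon r^{-m}.$$

The function $g(\tau)=x_{\gamma e^{-\tau}}-x_\gamma$ is concave and non-negative for $\tau\ge0$. Adding $m-j$ terms $g(\log K)$ and applying Jensen's inequality gives

$$y_j-y_0=\sum_{l=1}^jg\left(\log\frac{Kv_{l-1}}{v_l}\right)\le m\,g(\log r).$$

By (3.2), $y\le y_j\le w(\varepsilon r^{-m})$. Hence $\varepsilon r^{-m}\le e^{-\Psi(y)}$, as required. $\blacksquare$

## B Proof of Theorem 4.1(b)

If $\kappa<1$, then $n\alpha\to0$, and with high probability no candidate is acceptable. Assume that $1\le\kappa<1+\nu$. Fix $\varepsilon\in(0,1)$ so small that

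$$T:=\kappa(1+2\varepsilon)^2-1\quad\text{satisfies}\quad T+\varepsilon<\nu.$$

Put $s=x_\alpha/(1+2\varepsilon)$ and $L=s^2/2$. Then $n=e^{(1+T+o(1))L}$, and a candidate is acceptable when $X_i/s>1+2\varepsilon$.

### B.1 Construction

Choose *knots* $0=t_0<\dots<t_J\le T+\varepsilon$ that are multiples of $\varepsilon$. There are finitely many such choices, so all estimates below are uniform over them. Define

$$y_0=0,\qquad y_j=y_{j-1}+\sqrt{1+t_j-t_{j-1}}-1,\qquad z_j=1+y_j.$$

Concavity of the square root gives

$$2(y_l-y_j)\le t_l-t_j\quad(l\ge j),\qquad\qquad y_j\le\psi_m(t_j)\quad(1\le j\le m).\tag{B.1}$$

Call the knots *admissible for $\mathcal A$* if $y_j^2<\xi^2t_j$ for all $j\ge1$. Call them *admissible for $\mathcal G$* if $y_j\le\xi^2$ for all $j$. The second condition implies the first, since $y_j\le t_j/2$.

*Class $\mathcal A$.* Independently give each candidate type $j\ge1$ with probability $e^{-t_jL}$, and type $0$ otherwise. A candidate of type $j\ge1$ draws its noise independently from $\mathcal N(0,\xi^2)$ conditioned on $[y_js,y_js+1]$. All candidates of type $0$ share one independent error $V_0$, whose law is chosen to make each marginal exactly $\mathcal N(0,\xi^2)$.

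This is possible for large $s$, because the $j$th interval has Gaussian mass $e^{-(y_j^2/\xi^2+o(1))L}$, which is much larger than $e^{-t_jL}$. The law of $V_0$ converges to $\mathcal N(0,\xi^2)$.

*Class $\mathcal G$.* Create $\lceil e^{y_j^2L/\xi^2}\rceil$ batches of each type $j$. In particular, there is one batch of type $0$. Give the batches independent $\mathcal N(0,\xi^2)$ errors. Each candidate independently joins one batch and takes its error. Each batch of type $j\ge1$ is joined with probability $e^{-t_jL}$. The batch of type $0$ receives the remaining probability, which is $1-o(1)$ by admissibility.

Given the assignment to batches, the noise belongs to $\mathcal G$ and all its correlations are $0$ or $1$. The worst-case success probability is at most its average over assignments, so it suffices to bound that average.

### B.2 Density and Posterior

In either construction, condition on the shared errors. The pairs $(Z_i,X_i)$ are then i.i.d.

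In class $\mathcal A$, type $j$ has $Y_i/s=y_j+o(1)$ with high probability. Define

$$E_j(z)=t_j+(z-y_j)^2,\qquad u_j(z)=z-y_j.$$

In class $\mathcal G$, with high probability every batch error of type $j$ has magnitude at most $(y_j+o(1))s$. For a fixed non-degenerate interval $I\subset[-y_j,y_j]$, the number of these errors in $sI$ is binomial with mean

$$\exp\Bigl(\bigl((y_j^2-\min_{y\in I}y^2)/\xi^2+o(1)\bigr)L\Bigr).$$

This mean diverges, so the ratio of the count to its mean tends to one in probability. Define

$$E_j(z)=\min_{|y|\le y_j}\left\{t_j-\frac{y_j^2-y^2}{\xi^2}+(z-y)^2\right\},\qquad u_j(z)=z-y^*.$$

Here the unique minimiser $y^*$ is the point of $[-y_j,y_j]$ nearest to $z\xi^2/(1+\xi^2)$. Since $y_j\le\xi^2$, it equals $y_j$ whenever $z\ge z_j$.

On an event of probability $1-o(1)$ for the shared errors, the following hold uniformly for $z$ in compact sets.

1. Type $j$ contributes $e^{-(E_j(z)+o(1))L}$ to the density of $Z$ at $zs$.
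2. Given type $j$ and $Z=zs$, the ratio $X/s$ converges in probability to $u_j(z)$.

For $\mathcal A$, these are immediate. For $\mathcal G$, partition $[-y_j,y_j]$ into finitely many short intervals. On each, multiply the count above by $e^{-t_jL}$ and by the signal density $e^{-((z-y)^2+o(1))L}$. Then let the mesh tend to zero. Intervals away from $y^*$ contribute an exponentially small fraction, by strict convexity.

On the same event $|Y_i|=O(s)$. Hence, for large constant $B$, the probability that $|Z|>Bs$ is negligible in the estimates below, and all $Z_i/s$ lie in $[-B,B]$ with high probability.

In both classes, $u_j$ is continuous and non-decreasing, and $E_j'=2u_j$. For $z\ge z_j$, we have $u_j(z)=z-y_j$ and $E_j(z)=t_j+(z-y_j)^2$. By the definition of $y_l$,

$$E_{l-1}(z)-E_l(z)=2(y_l-y_{l-1})(z-z_l)>0\qquad(l\ge1,\ z>z_l).\tag{B.2}$$

By convexity of $E_l$ and (B.1), for $l\ge j$ and all $z$,

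$$E_l(z)\ge1+t_l+2(z-z_l)\ge1+t_j+2(z-z_j).\tag{B.3}$$

For $z>z_j$, (B.2) extends the final bound in (B.3) to $l<j$. Integrating the density gives, for each fixed $z>z_j$,

$$e^{(1+T-t_j-(z-y_j)^2+o(1))L}\le n\Pr(Z>zs)\le e^{(T-t_j-2(z-z_j)+o(1))L}.\tag{B.4}$$

Finally, put $U_0=(-\infty,z_0+2\varepsilon)$ and $U_j=(z_j,z_j+2\varepsilon)$ for $j\ge1$. On $U_j$, the types $l<j$ are negligible by (B.2). The types $l\ge j$ have $u_l(z)\le1+(z-z_l)_+<1+2\varepsilon$. Therefore

$$\eta(zs)\to0\quad\text{uniformly on compact subsets of }\ \bigcup_jU_j.\tag{B.5}$$

### B.3 Choice of Knots

*Rank rules.* Write each selected rank as $k=e^{bL}$. If $T-b\ge2\varepsilon$, place a knot $t_j>0$ with $\varepsilon\le T-b-t_j<2\varepsilon$. Otherwise, associate the rank with $t_0=0$. There are at most $m$ positive knots, all below $\nu$. By (B.1) and (4.2), they are admissible for the class in question.

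By (B.4), the expected number of observations above $(z_j+3\varepsilon/2)s$ is at most $ke^{-(\varepsilon+o(1))L}$. If $j\ge1$, the expected number above $(z_j+\varepsilon/4)s$ is at least $ke^{(\varepsilon/4+o(1))L}$. Markov's inequality and (2.2) then place $Z_{(k)}/s$ in a fixed compact subset of $U_j$ with high probability. By (B.5), each selected rank is acceptable with probability $o(1)$.

*Horse race.* Every selected rank has $b=o(1)$. Since $T\ge4\varepsilon$, there is a single positive knot with $\varepsilon\le T-t_1<2\varepsilon$, and it serves all the ranks in the preceding argument. Admissibility follows from (B.1) and (4.2) with $m=1$.

*General rules.* Take $t_j=j\varepsilon$ and $J=\lceil T/\varepsilon\rceil$. We have $y_j\le t_j/2$ and $t_j<\nu$. The knots are thus admissible for $\mathcal G$ when $\nu=2\xi^2$, and for $\mathcal A$ when $\nu=4\xi^2$.

Since $z_{j+1}-z_j\le\varepsilon/2$, the sets $U_j$ cover $(-\infty,z_J+2\varepsilon)$. Since $t_J\ge T$, (B.4) gives $Z_{(1)}\le(z_J+\varepsilon)s$ with high probability. By (B.5), $\max_i\eta(Z_i)\to0$ in probability. Any $m$ selected candidates therefore include an acceptable one with probability $o(1)$. This completes the proof of Theorem 4.1(b). $\blacksquare$

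*Proof of Remark 4.1.* Under each construction, the ordering of the candidates is uniform and independent of the ordered pairs. A rule that sees only this ordering selects a random set of ranks, independent of those pairs, whose law is the same for every choice of knots. Each set of ranks is defeated by one of $N$ choices of knots, where $N$ does not depend on $\alpha$. One choice therefore makes the rule fail with probability at least $1/N-o(1)$. $\blacksquare$
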